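# Obstacle Problems with Cohesion: A Sharp Worst-Case Bound for the Primal-Dual Active Set Method with Smooth Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The primal-dual active set method of Hintermüller, Kovtunenko, and Kunisch solves the discretized obstacle problem with cohesion in $O(N)$ iterations, where $N$ is the number of unknowns. We show that smoothness of the data does not improve this bound. The setting is the unit square with uniform linear finite elements, the original quadrature for the cohesion force, and a constant load. For arbitrary material parameters we construct mesh-dependent obstacles, convergent in $C^\infty$, for which the iterates stay at a fixed distance from all discrete solutions for a number of iterations proportional to $N$. If the normalized cohesion length is at least $1/4$, the cohesion set changes at least $(1-\varepsilon)N$ times, out of a possible $N$. For loads below half the cohesion force, a single $C^\infty$ obstacle forces $N/(\log N)^{1+\varepsilon}$ iterations on every sufficiently fine dyadic mesh. For loads above that value, a single obstacle forces the same number on every level of a nested iteration with a prescribed, sufficiently fine coarsest mesh.

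**Key words.** obstacle problem with cohesion, hemivariational inequality, primal-dual active set algorithm, iteration complexity, mesh dependence, nested iteration

**AMS subject classifications.** 49J40, 65K15, 65N30, 90C33

## 1. Introduction

This paper concerns the cost of solving the following generalized complementarity problem: Find $u$, vanishing on $\partial\Omega$, such that

$$
u\ge\psi,\qquad \lambda:=-\Delta u-f+\mathcal H(\psi+\delta-u)\ge0,\qquad \lambda(u-\psi)=0\quad\text{in }\Omega. \tag{GCP}
$$

Here $\mathcal H$ is the Heaviside function with $\mathcal H(0)=1$. The membrane $u$ is attracted by the obstacle $\psi$ wherever the gap is at most $\delta>0$. The stiffness and the cohesion force have been scaled to one.

Hintermüller, Kovtunenko, and Kunisch [8] introduced a primal-dual active set (PDAS) algorithm for (GCP) and proved that its discrete version terminates. Their monotonicity result bounds the number of iterations by $O(N)$, where $N\sim h^{-2}$ is the number of unknowns. Their computations look much better than this. They report 22 iterations for 4225 nodes and 35 for 16641 nodes. When the active sets are carried over from a coarser mesh, they need two to seven iterations per level. It is natural to ask whether a better bound holds for smooth data.

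For the convex problem without cohesion, the method and its relatives are studied in [4], [7], [9], and bounds linear in $N$ can be found in [2], [4]. The closest work on mesh dependence is that of Papadopoulos and Hintermüller [11]. They prove that the contact set recedes layer by layer. In their model obstacle problems they observe about $h^{-1}\sim\sqrt N$ iterations, and no growth under nested iteration. We know of no earlier lower bound for the iterations caused by cohesion.

We prove three lower bounds for the discretization of [8], on uniform meshes of the unit square with constant $f$.

- For all $f$ and $\delta$ there are obstacles $\psi_h$, convergent in $C^\infty$, which require $(\min\{1,4\delta\}-\varepsilon)N$ iterations even to reach a fixed accuracy (Theorem 1). The order $N$ is therefore optimal. For $\delta\ge1/4$, so is the constant in the bound $N$ on the number of changes of the cohesion set.
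- Let $f<1/2$ and $\sum d_j<\infty$. A single $C^\infty$ obstacle requires $d_jN$ iterations for $h=2^{-j}$ and all large $j$ (Theorem 2).
- For $f>1/2$, a single $C^\infty$ obstacle requires $d_jN$ iterations on every level $j$ of a nested iteration with a prescribed, sufficiently fine coarsest mesh (Theorem 3).

Away from contact, (GCP) is an unstable obstacle problem in the sense of [10], and the algorithm is a monotone threshold process. Such processes can be slow. For bootstrap percolation on a square grid, Benevides and Przykucki [1] showed that the maximal time is proportional to the number of sites. In our problem, too, it would be easy to release the nodes one at a time if the nodal values of $\psi$ were unrestricted. The difficulty is to do so with uniformly smooth data.

We make a straight front advance by the motion of a single kink along each mesh row, as in the classical picture of crystal growth [3]. The thresholds must then be tuned almost to order $h^2$, where lattice effects matter. These effects turn out to be the same at every position of the kink, so the thresholds can be interpolated smoothly.

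Section 2 states the discrete problem and the algorithm. Section 3 constructs the components of the obstacles. The sharp bound is proved in section 4, and section 5 treats fixed obstacles and nested iteration.

## 2. The discrete problem and the algorithm

Let $\Omega=(0,1)^2$, write $z=(x,y)$, and let $f\in\mathbb R$. In terms of the physical parameters $D,\gamma,\delta,f$ of [8], our $\delta$ is $D\delta^2/\gamma$ and our $f$ is $f\delta/\gamma$. We call $\psi$ *admissible* if $\psi\in C^\infty(\overline\Omega)$ and $\psi<0$ on $\partial\Omega$. The function $\theta:=\psi+\delta$ is the *threshold*.

For $h=1/m$, divide $\Omega$ into squares of side $h$ and cut each along its diagonal of direction $(1,1)$. There are $N=(m-1)^2$ interior nodes, with hat functions $\phi_z$. The stiffness matrix $L$ is the five-point matrix with entries $4$ and $-1$. Vectors are identified with finite element functions vanishing on $\partial\Omega$. *Row* $s$ consists of the nodes with $y=s$. For measurable $Q\subset\overline\Omega$ put

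$$
F(Q)_z:=\int_\Omega(f-1+\chi_Q)\phi_z,\qquad U(Q):=L^{-1}F(Q).
$$

In [8, section 4.1] the cohesion force acts on those triangles whose three vertices satisfy $u\le\theta$. We call a node with $u>\theta$ *released*; this applies to boundary nodes as well. For a set $J$ of nodes, let $R(J)$ be the union of the triangles with a vertex in $J$. Relations between regions are understood up to null sets. The discrete problem [8, (46)] reads

$$
Lu=F(R(J))+\lambda,\quad J=\{u>\theta\},\quad u\ge\psi,\quad\lambda\ge0,\quad\lambda^\top(u-\psi)=0, \tag{1}
$$

with all conditions imposed at the nodes.

**Algorithm 1** (see [8]).

(0) Choose a set $A^{-1}$ of interior nodes and a set $J^{-1}$ of nodes. Set $n=0$.

(1) Solve $Lu^n=F(R(J^{n-1}))+\lambda^n$ with $u^n=\psi$ on $A^{n-1}$ and $\lambda^n=0$ off $A^{n-1}$.

(2) Let $A^n$ consist of the interior nodes with $\lambda^n-(u^n-\psi)>0$, and let $J^n=\{u^n>\theta\}$.

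(3) Stop if neither set has changed. Otherwise increase $n$ and return to (1).

The weight $c$ used in [8] in step (2) has no effect, because $\lambda^n(u^n-\psi)=0$ at each node. The *cold start* is $A^{-1}=J^{-1}=\emptyset$. We count only the iterations that change the cohesion set:

$$
\nu:=\#\{n\ge1:\ J^n\ne J^{n-1}\}.
$$

By [8, Theorem 2], after a cold start the sets $J^n$ increase, the sets $A^n$ decrease for $n\ge0$, and the algorithm stops at a solution of (1). Boundary nodes keep their status from $n=0$ on. Hence

$$
\nu\le N,\qquad\text{and the algorithm stops at some } n\le2N+1. \tag{2}
$$

**Lemma 1.**

(i) *$U(Q)$ is nondecreasing in $Q$, and $|U(Q)|\le(|f|+1)/8$.*

(ii) *Every solution of (1) satisfies $u\ge U(R(\{u>\theta\}))$.*

(iii) *If $R(J^{n-1})\subset Q$ and $U(Q)\ge\psi$ at the nodes, then $u^n\le U(Q)$.*

*Proof.* Assertions (i) and (ii) follow from $L^{-1}\ge0$ and comparison with $y(1-y)/2$. In (iii), the function $v=U(Q)-u^n$ satisfies $v\ge0$ on $A^{n-1}$ and $Lv\ge0$ at the other interior nodes. The discrete maximum principle gives $v\ge0$. ∎

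## 3. Construction of the obstacles

Put $\rho=\rho(x):=\sin\pi x$. A *strip* is a set $[0,1]\times[y',y'']$ with $0<y'<y''<1$. Positive constants $c,C$ may depend on the fixed parameters, but not on $h$ or on the nodes considered. All estimates are asserted for sufficiently small $h$.

### 3.1. Straight fronts

Let $H_s:=[0,1]\times[0,s]$, and let $u_s\in H_0^1(\Omega)$ solve $-\Delta u_s=f-1+\chi_{H_s}$. Comparison with functions of $y$ alone gives

$$
0\le u_{s'}-u_s\le\min\{(s'-s)/4,\ 1/8\}\qquad(s\le s'). \tag{3}
$$

The functions $u_s$ are bounded in $H^2(\Omega)$. The standard $L^2$ error estimate and an inverse inequality [5] therefore give

$$
\|U(H_s)-u_s\|_{L^\infty}\le Ch. \tag{4}
$$

Define

$$
V(z):=u_y(z),\qquad V_h(z):=U(H_y)(z).
$$

Thus $V(z)$ is the displacement at $z$ when a horizontal front passes through $z$.

**Lemma 2.** *On every strip, $V$ is smooth and vanishes for $x\in\{0,1\}$, and at the nodes of the strip*

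$$
|V_h-V|\le C_0h^2\rho. \tag{5}
$$

*Let $e_0:=(1/2-f)/20$. If $e_0\neq0$, then at the interior nodes of a sufficiently thin strip centered at $y=1/2$,*

$$
1\le\frac{V_h-V}{e_0h^2\rho}\le\frac32. \tag{6}
$$

*Proof.* Let $v_\mu$ solve $-v''+\mu^2v=\mu^2(f-1+\chi_{[0,s]})$ with $v(0)=v(1)=0$. The one-dimensional Green function gives $v_\mu(s)=f-\frac12+\Psi(\mu,s)$, where

$$
\Psi(\mu,s)=\frac{\frac12\sinh\mu(1-2s)-f\sinh\mu(1-s)+(1-f)\sinh\mu s}{\sinh\mu}.
$$

For $\mu\ge1$ and $s$ in a compact subset of $(0,1)$, the function $\Psi$ and each of its derivatives are $O(e^{-c\mu})$.

All sums in this proof run over odd $k\geq1$. With $b_k=4/(k\pi)^3$ we have $\sum b_k\sin k\pi x=x(1-x)/2$ and $u_s=\sum b_kv_{k\pi}(y)\sin k\pi x$. Hence

$$
V(z)=\left(f-\tfrac12\right)\frac{x(1-x)}2+\sum b_k\Psi(k\pi,y)\sin k\pi x. \tag{7}
$$

This proves the assertions on $V$.

For $k<m$ put $\omega_k=k\pi h/2$, and define $\mu_k$ and $b_k^h$ by

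$$
\sinh\frac{\mu_kh}2=\sin\omega_k,\qquad b_k^h=b_k\frac{\omega_k^3\cos\omega_k}{\sin^3\omega_k}.
$$

The discrete sine coefficients of the constant $1$ are $2h\cot\omega_k$. At interior grid points, therefore,

$$
\sum_{k<m}4\sin^2\omega_k\,b_k^h\sin k\pi x=h^2,\qquad \sum_{k<m}b_k^h\sin k\pi x=\frac{x(1-x)}2 .
$$

Let $s$ be a row. Then $F(H_s)=h^2g$, where $g$ equals $f$ below, $f-\frac12$ on, and $f-1$ above that row. The function $v_\mu$ differs from

$$
f-\tfrac12+\tfrac12\operatorname{sign}(s-y)\,(1-\cosh\mu(y-s))
$$

by a combination of $e^{\pm\mu y}$. It follows that $L(v_{\mu_k}(y)\sin k\pi x)=4\sin^2\omega_k\,g\sin k\pi x$. Consequently $V_h$ is given by (7), with the sum replaced by $\sum_{k<m}b_k^h\Psi(\mu_k,y)\sin k\pi x$.

We have $|\sin k\pi x|\le k\rho$, $\mu_k\ge k$, and

$$
\mu_k=k\pi-\tfrac1{12}(k\pi)^3h^2+O(k^5h^4),\qquad b_k^h=b_k\bigl(1+O(k^4h^4)\bigr).
$$

The exponential decay of $\Psi$ now yields

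$$
V_h-V=h^2e+O(h^4)\rho,\qquad e(z)=-\frac13\sum\partial_\mu\Psi(k\pi,y)\sin k\pi x,
$$

where $e/\rho$ is continuous on every strip. This proves (5).

Finally, $\Psi(\mu,\frac12)=(\frac12-f)/\cosh(\mu/2)$, so

$$
\frac{e(x,\frac12)}{e_0\rho}=\frac{10}3\sum\frac{\sinh(k\pi/2)}{\cosh^2(k\pi/2)}\,\frac{\sin k\pi x}{\sin\pi x}.
$$

The first term of the sum lies in $(0.365,0.366)$. The others have total modulus at most $\sum_{k\ge3}2ke^{-k\pi/2}<0.059$. The quotient thus lies in $(1.02,1.42)$, and (6) follows by continuity. ∎

### 3.2. A kink on the front

Let $G_h(z,z')$ be the entries of $L^{-1}$, extended by zero to boundary nodes. Let $G$ be the Dirichlet Green function of $\Omega$. By reflection,

$$
\begin{aligned}
G_h(z,z')={}&\Gamma_h(x-x',y-y')-\Gamma_h(x+x',y-y')\\
&-\Gamma_h(x-x',y+y')+\Gamma_h(x+x',y+y'),
\end{aligned}\tag{8}
$$

where $\Gamma_h$ is the mean-zero solution of $L\Gamma_h=\chi_{\{0\}}-h^2/4$ on the torus $(h\mathbb Z/2\mathbb Z)^2$. Explicitly,

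$$
\Gamma_h(z)=\frac14\sum_{\substack{-m<k_1,k_2\le m\\ k\ne0}}\frac{e^{\mathrm i\pi k\cdot z}}{\Lambda_h(k)},\qquad
\Lambda_h(k)=\frac4{h^2}\sum_{l=1}^2\sin^2\frac{\pi k_lh}2\ge4|k|^2 .
$$

Formula (8) also expresses $G$ through the periodic Green function $\Gamma$. We need two properties of $\Gamma_h$.

(Γ1) *The sums $h\sum_x|\Gamma_h(x,y)|^2$ over one period are bounded uniformly in $y$ and $h$.*

(Γ2) *On compact subsets of the torus not containing $0$, the function $\Gamma_h$ and each of its difference quotients converge uniformly to $\Gamma$ and its corresponding derivative.*

The Fourier coefficients of $\Gamma_h(\cdot,y)$ are $O((1+|k_1|)^{-1})$, which gives (Γ1). For (Γ2) we use the theorem of Courant, Friedrichs, and Lewy [6, Part I]: a sequence of discrete harmonic functions with $h\to0$ and bounded discrete $L^2$ norms has a subsequence that converges locally uniformly, together with all difference quotients, to a harmonic function. It applies locally to $\Gamma_h-|z|^2/16$. The Fourier coefficients identify the limit.

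**Lemma 3.** *Let $\Sigma$ be a strip and let $K\subset\Omega$ be compact. At the nodes the following hold.*

(i) *$G_h(z,z')\ge c\rho(x)$ for $z\in\Sigma$ and $z'\in K$.*

(ii) *$G_h(z,z')\le G_h(z,z)$ for all $z,z'$, and $\min_{z\in K}G_h(z,z)\to\infty$ as $h\to0$.*

(iii) *$G_h(z,(h,y))\le Ch$ for $z=(x,y)\in K$.*

*Proof.* Fix $0<r<\operatorname{dist}(K,\partial\Omega)/3$. Positivity of $G$, Hopf's lemma, and compactness give $G(z,z')\ge c\rho(x)$ on $\Sigma\times K$. For $|z-z'|\ge r$, property (Γ2) gives $|G_h-G|=o(1)\rho(x)$. Near $x=0$ and $x=1$ this follows by summing first differences from the boundary. For $|z-z'|<r$, the discrete minimum principle bounds $G_h(z,z')$ below by its minimum on the ring $r\le|z-z'|\le2r$, which is at least $c$. This proves (i).

The first part of (ii) follows from symmetry and the maximum principle. The second part then follows from (Γ2), because $G$ tends to infinity at the diagonal, uniformly on $K$. Assertion (iii) follows from (Γ2) and $G_h(z,(0,y))=0$. ∎

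Applying (i) to a neighborhood of $K$, we obtain for $Q\subset Q'$

$$
U(Q')-U(Q)\ge c\,|(Q'\setminus Q)\cap K|\,\rho\qquad\text{at the nodes of }\Sigma. \tag{9}
$$

For an interior node $(t,s)$ with $s\ge2h$ define

$$
\begin{aligned}
B_s&:=\{\text{nodes with }y=0\}\cup\{\text{interior nodes with }y<s\},\\
S(t,s)&:=\{\text{nodes with }y<s\}\cup\{\text{nodes }(x,s):h\le x\le t\},\\
Q(t,s)&:=R(S(t,s)).
\end{aligned}
$$

The region $R(B_s)$ is $H_s$ with the triangle with vertices $(0,s-h),(0,s),(h,s)$ removed. Hence

$$
H_{s-h}\subset R(B_s),\qquad U(R(B_s))=U(H_s)-\tfrac{h^2}6G_h(\cdot,(h,s)). \tag{10}
$$

The region $Q(t,s)$ consists of $H_s$, the rectangle $[h,t+h]\times[s,s+h]$, and the triangle with vertices $(0,s),(h,s),(h,s+h)$. A partly released row thus raises the displacement at a node $z$ of the same row by

$$
\begin{aligned}
P_h(t;z)&:=U(Q(t,y))(z)-V_h(z)\\
&=h^2\sum_{x'=h}^{t}\ \sum_{i\in\{0,1\}^2}w_i\,G_h\bigl(z,(x',y)+hi\bigr)+\frac{h^2}6\sum_{i_2=0}^1G_h\bigl(z,(h,y+hi_2)\bigr).
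\end{aligned}\tag{11}
$$

Here $w_{00}=w_{11}=1/3$ and $w_{01}=w_{10}=1/6$, and sums over coordinates run in steps of $h$. The quantity $P_h(t;z)$ is nonnegative and nondecreasing in $t$.

We now fix parameters $a<b$, $\eta>0$, and $\alpha$ such that

$$
0<\alpha\le\tfrac1{12},\qquad 0<a-2\eta,\qquad b+2\eta<1,\qquad b-a+2\eta<4\delta. \tag{12}
$$

Put $\Sigma:=[0,1]\times[a-2\eta,b+2\eta]$. Let $\zeta\in C_c^\infty(a-2\eta,b+2\eta)$ satisfy $0\le\zeta\le1$, with $\zeta=1$ on $[a-\eta,b+\eta]$. Let $t_h$ be the largest multiple of $h$ not exceeding $1-3\alpha$.

The next lemma is the main step. It provides a uniformly smooth function that distinguishes two consecutive positions of the kink.

**Lemma 4.** *There are functions $q_h\in C^\infty(\overline\Omega)$, vanishing on $\partial\Omega$ and nonnegative at the nodes, with the following properties.*

(i) *$\|q_h\|_{C^r}\le C_r$ for every $r$. In particular, $|q_h|\le C\rho$.*

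(ii) *At the nodes of $\Sigma$, we have $q_h=0$ for $x\le\alpha$, and $hq_h(z)\le P_h(x-h;z)$ for $\alpha<x<1$.*

(iii) *Let $M>0$ be fixed and $h$ small. If $t\in h\mathbb Z\cap[2\alpha,1-4\alpha]$, then*

$$
hq_h(z)\ge P_h(t;z)+Mh^2\rho
$$

*at all nodes with $a\le y\le b$ and $t+2h\le x<1$.*

(iv) *If $h'=2^{-l}h$ with $l\ge1$, then $h'q_{h'}\le hq_h$ at the nodes of the mesh of size $h$.*

*Proof.* Choose smooth functions $\xi_1,\xi_2\ge0$ on $[0,1]$, supported in $[\alpha,1-\alpha]$ and $[1-2\alpha,1]$, respectively. We require $\xi_1+\xi_2\le1$, with equality on $[2\alpha,1]$. At the nodes define

$$
q_h:=\zeta(y)\bigl(\xi_1(x)E_1^h+\xi_2(x)E_2^h\bigr),\qquad
E_1^h(z):=\frac{P_h(x-h;z)}h,\quad E_2^h(z):=\frac{P_h(t_h;z)}h .
$$

Nonnegativity and (ii) follow from the monotonicity of $P_h$.

*Proof of (i).* We first bound all difference quotients of $E_1^h$ for $\alpha/2\le x\le1-\alpha/2$ in $\Sigma$. The last sum in (11) is covered by (Γ2). By (8), the remaining part of $E_1^h$ is a fixed linear combination of the sums

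$$
I^-=h\sum_{\tau=h}^{x-h}\Gamma_h(\tau-hi_1,Y),\qquad I^+=h\sum_{\tau=x+h}^{2x-h}\Gamma_h(\tau+hi_1,Y),
$$

where $Y=-hi_2$ or $Y=2y+hi_2$. These sums are bounded by (Γ1). Their forward difference quotients in $x$ are, respectively, $\Gamma_h(x-hi_1,Y)$ and

$$
\Gamma_h(2x+hi_1,Y)+\Gamma_h(2x+h+hi_1,Y)-\Gamma_h(x+h+hi_1,Y).
$$

All first arguments here stay away from $2\mathbb Z$. So (Γ2) bounds every difference quotient of $I^\pm$ that involves the $x$-direction. Pure $y$-differences vanish if $Y=-hi_2$. If $Y=2y+hi_2$, they are bounded by (Γ2), since then $Y$ stays away from $2\mathbb Z$.

Formulas (8) and (11) extend $E_2^h$ oddly across $x=1$. For $|x-1|\le5\alpha/2$, all first arguments of $\Gamma_h$ that occur stay away from $2\mathbb Z$. Hence all difference quotients of $E_2^h$ are bounded there.

Since $\xi_2=1$ near $x=1$, the odd $2$-periodic extension of the grid function $q_h$ has bounded difference quotients of every order. Define $q_h$ between the nodes as its interpolating sine polynomial, of degree less than $m$ in each variable. Parseval's identity and the inequality $2h^{-1}\sin(k\pi h/2)\ge2k$, valid for $0\le k\le m$, bound this polynomial in every $H^r$. Sobolev's embedding gives (i).

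*Proof of (iii).* At the nodes in question $\zeta=\xi_1+\xi_2=1$. The region $Q(x-h,y)\setminus Q(t,y)$ contains the square $[x-h,x]\times[y,y+h]$, which puts the load $h^2/6$ on $z$. The region $Q(t_h,y)\setminus Q(t,y)$ has area at least $(\alpha-h)h$ and lies in a fixed compact subset of $\Omega$. Using (9), we find

$$
hq_h(z)-P_h(t;z)\ge\xi_1\frac{h^2}6G_h(z,z)+\xi_2\,ch\rho .
$$

By Lemma 3(ii), this is at least $Mh^2\rho$ for small $h$.

*Proof of (iv).* Put

$$
E_1(z)=\int_0^xG(z,(\tau,y))\,d\tau,\qquad E_2(z)=\int_0^{1-3\alpha}G(z,(\tau,y))\,d\tau .
$$

Let $z\in\Sigma$ and $x\in\operatorname{supp}\xi_1$. By (Γ1) and the Cauchy–Schwarz inequality, the terms of (11) with $|x-x'|<r$ contribute $O(\sqrt r)$ to $E_1^h$. For fixed $r>0$ the other terms form a convergent Riemann sum, by (Γ2). Thus $E_1^h\to E_1$ uniformly, and $E_1\ge c$.

For $x\in\operatorname{supp}\xi_2$, both $E_2^h$ and its first difference quotient in $x$ converge uniformly, and $E_2^h=E_2=0$ at $x=1$. Hence $|E_2^h-E_2|=o(1)\rho$, while $E_2\ge c\rho$.

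With $q=\zeta(\xi_1E_1+\xi_2E_2)$, we conclude that $\frac34q\le q_h\le\frac32q$ at the nodes for all small $h$. Therefore $h'q_{h'}\le\frac34hq\le hq_h$. ∎

### 3.3. The unperturbed threshold

By (3) and (12), there is a polynomial $W$ with

$$
u_b<W<u_a+\delta\qquad\text{on }\overline\Omega.
$$

If $\delta\ge1/4$, we also require $W<u_0+\delta$, which is possible by (3). Define

$$
\theta_0:=\begin{cases}\zeta V-(1-\zeta)(|f|+2)&\text{for }y\le a,\\ \zeta V+(1-\zeta)W&\text{for }y\ge a.\end{cases}
$$

This function is smooth on $\overline\Omega$. It equals $V$ for $a\le y\le b$, and it is at most $V$ for $a-2\eta\le y\le b$. By (3) and (12),

$$
\theta_0<u_a+\delta\ \text{ on }\overline\Omega,\qquad\text{and}\qquad\theta_0<u_0+\delta\ \text{ on }\overline\Omega\ \text{ if }\delta\ge\tfrac14. \tag{13}
$$

**Lemma 5.** *There is $c_1>0$ such that, for every row $s\in[a,b]$,*

$$
\theta_0\ge U(Q(t_h,s))+c_1(y-s)\rho\qquad\text{at the nodes with }y>s, \tag{14}
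$$

$$
\theta_0\le U(R(B_s))-c_1(s-y)\rho\qquad\text{at the nodes with }a-2\eta\le y<s. \tag{15}
$$

*Proof.* Let $z\in\Sigma$ be a node with $y>s$. Then $Q(t_h,s)\subset H_y$, and the difference contains $[1-2\alpha,1-\alpha]\times[s,y]$. By (9),

$$
V_h(z)-U(Q(t_h,s))(z)\ge c(y-s)\rho .
$$

Since $y-s\ge h$, estimate (5) lets us replace $V_h$ by $V$ after reducing $c$. By (3) and (4), we also have $W-U(Q(t_h,s))\ge W-u_b-Ch\ge c$ at all nodes. A convex combination of the two inequalities gives (14).

If $y<s$, then $R(B_s)$ contains $H_y$ and $[\frac14,\frac34]\times[y,s]$. Now (9), (5), and $\theta_0\le V$ give (15). ∎

## 4. Lower bound for the primal-dual active set algorithm

We consider thresholds $\theta=\theta_0+\sigma$, where $\sigma\in C^\infty(\overline\Omega)$ vanishes for $x\in\{0,1\}$ and

$$
\|\sigma\|_{L^\infty}\le\min\Bigl\{1,\ \tfrac12\min_{\overline\Omega}(u_a+\delta-\theta_0)\Bigr\}. \tag{16}
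$$

The obstacle $\psi=\theta-\delta$ is then admissible. By (4), (13), and Lemma 1(i), the following hold at the nodes:

$$
U(H_s)>\psi\ \text{ for every }s\ge a,\qquad U(\emptyset)>\theta\ \text{ where }y\le a-2\eta. \tag{17}
$$

Fix constants $c_0,M>0$. A row $s\in[a-2\eta,b]$ is called *open* if

$$
\sigma\le V_h-V+hq_h-c_0h^2\rho\qquad\text{on row }s.
$$

A row $s\in[a,b]$ is called *tight* if $\sigma\ge hq_h-Mh^2\rho$ on row $s$ and

$$
\sigma\ge-c_1(y-s)\rho\qquad\text{at all nodes with }y>s. \tag{18}
$$

We show that the front cannot stop at an open row and that it crosses a tight row slowly. The required smallness of $h$ depends on $c_0$ and $M$, but not on $\sigma$.

**Lemma 6.** *Let a finite element function $u$ and the set $J=\{u>\theta\}$ satisfy $u\ge U(R(J))$. Then $J$ contains all nodes with $y\le a-2\eta$. If $B_s\subset J$ and row $s$ is open, then $B_{s+h}\subset J$.*

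*Proof.* The first assertion follows from (17). On an open row,

$$
\theta\le V_h+hq_h-c_0h^2\rho. \tag{19}
$$

Choose a node $z_0=(x_0,s)$ with $\alpha/2\le x_0\le\alpha$. By (10) and Lemma 3(iii), $u(z_0)\ge V_h(z_0)-Ch^3$. Since $q_h(z_0)=0$, inequality (19) gives $z_0\in J$.

We move to the left by induction. Let $z=(x,s)$ with $h\le x<x_0$, and suppose that $(x+h,s)\in J$. Then $R(J)$ contains $R(B_s)$ and the triangle with vertices $z,(x+h,s),(x+h,s+h)$. By (10), Lemma 3(ii), and (19),

$$
u(z)\ge V_h(z)+\tfrac{h^2}6\bigl(G_h(z,z)-G_h(z,(h,s))\bigr)\ge V_h(z)>\theta(z).
$$

Thus $(h,s),\dots,(x_0,s)$ belong to $J$.

Now let $x_0<x<1$, and suppose that $(h,s),\dots,(x-h,s)$ belong to $J$. Then $Q(x-h,s)\subset R(J)$. For $z=(x,s)$, Lemma 4(ii) and (19) give

$$
u(z)\ge V_h(z)+P_h(x-h;z)>\theta(z).
$$

A second induction completes the row. ∎

**Proposition 1.** *Let $s_1,s_1+h,\dots,s_2$ be $m_y$ consecutive tight rows, and let $m_x$ be the number of multiples of $h$ in $[2\alpha,1-4\alpha]$. Run Algorithm 1 with $J^{-1}\subset\{y<s_1\}$. If $u$ solves (1) and $B_{s_2+h}\subset\{u>\theta\}$, then every iterate satisfies*

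$$
\|u-u^n\|_{L^1}\ge ch\,(m_y-2-n/m_x), \tag{20}
$$

*with $c$ independent of $s_1,s_2,\sigma$. If the algorithm stops at such a solution, then $\nu\ge m_xm_y-1$.*

*Proof.* Let $s$ be one of these rows and let $t\in h\mathbb Z\cap[2\alpha,1-4\alpha]$. We claim that

$$
J^{n-1}\subset S(t,s)\quad\Longrightarrow\quad J^n\subset S(t+h,s). \tag{21}
$$

Indeed, Lemma 1(iii) and (17) give $u^n\le U(Q(t,s))$. By (14), (18), and $t\le t_h$, no node above row $s$ is released. At the two boundary nodes of row $s$ we have $u^n=\theta=0$. At an interior node of row $s$ with $x\ge t+2h$, we use (5) and Lemma 4(iii) with the constant $M+C_0$. They give

$$
\theta(z)\ge V_h(z)+hq_h(z)-(M+C_0)h^2\rho\ge V_h(z)+P_h(t;z)\ge u^n(z).
$$

This proves (21).

Order these sets $S(t,s)$ by inclusion as $S_1\subset\dots\subset S_{m_xm_y}$. By (21), $J^{n-1}\subset S_i$ implies $J^n\subset S_{i+1}$ for $i<m_xm_y$. This also holds at the end of a row, because $S(t+h,s)\subset S(t',s+h)$ for every $t'$.

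We have $J^{-1}\subset S_1$ and $J^0\subset S_2$. Each later change of $J^n$ advances the index by at most one. Since $S_{m_xm_y}$ does not contain $B_{s_2+h}$, stopping at $u$ requires $\nu+2>m_xm_y$.

For (20) we may assume $n<m_x(m_y-2)$. Then $J^{n-1}\subset S_{n+1}$, so

$$
u^n\le U(H_s)\qquad\text{with } s=s_1+(\lfloor n/m_x\rfloor+1)h\le s_2 .
$$

On the other hand, $u\ge U(H_{s_2})$ by Lemma 1(ii) and (10). By (9), $u-u^n\ge c(s_2-s)\rho$ at the nodes of $\Sigma$. This gives (20). ∎

**Theorem 1.** *Let $f\in\mathbb R$, $\delta>0$, $\vartheta=\min\{1,4\delta\}$, and $0<\varepsilon<\vartheta$. There are an admissible obstacle $\psi_0$, a constant $c>0$, and, for all small $h=1/m$, admissible obstacles $\psi_h$ with*

$$
\|\psi_h-\psi_0\|_{C^r(\overline\Omega)}\le C_rh\qquad\text{for every }r,
$$

*such that Algorithm 1 with obstacle $\psi_h$ and cold start satisfies*

$$
(\vartheta-\varepsilon)N\le\nu\le N .
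$$

*Moreover, for every solution $u$ of (1),*

$$
\|u-u^n\|_{L^1(\Omega)}\ge c\qquad\text{for all }n\le(\vartheta-\varepsilon)N .
$$

*If $\delta\ge1/4$, all contact sets $A^n$ are empty.*

*Proof.* Choose the parameters in (12) so that $(1-6\alpha)(b-a)>\vartheta-\varepsilon$. Put $c_0=1$, $M=C_0+1$, and

$$
\sigma=hq_h-Mh^2\rho,\qquad\psi_0=\theta_0-\delta,\qquad\psi_h=\psi_0+\sigma .
$$

Lemma 4(i) gives the $C^r$ estimates and (16).

By (5), all rows in $[a-2\eta,b]$ are open. All rows in $[a,b]$ are tight, because $\sigma\ge-Mh^2\rho\ge-c_1h\rho$ at the nodes. Let $s_1$ and $s_2$ be the first and last rows in $[a,b]$. By Lemmas 1(ii) and 6, every solution of (1) satisfies $B_{s_2+h}\subset\{u>\theta\}$.

Proposition 1 therefore applies, with $hm_x\to1-6\alpha$ and $hm_y\to b-a$. Together with (2), it gives the bounds on $\nu$. For $n\le(\vartheta-\varepsilon)N$,

$$
h\Bigl(m_y-2-\frac n{m_x}\Bigr)\ge b-a-\frac{\vartheta-\varepsilon}{1-6\alpha}-o(1).
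$$

The right-hand side has a positive limit, so (20) gives the error bound.

If $\delta\ge1/4$, then $U(\emptyset)>\psi_h$ by (4) and (13). By induction, $u^n\ge U(\emptyset)$ and $A^n=\emptyset$ for all $n$. ∎

## 5. One obstacle for all dyadic meshes

Let $h_j=2^{-j}$ and $N_j=(2^j-1)^2$, and let $\nu_j$ be the value of $\nu$ on level $j$. Fix numbers $d_j\ge0$ with $\sum d_j<\infty$. An example is $d_j=(\log N_j)^{-1-\varepsilon}$ for $j\ge2$. We reserve one horizontal band for each level.

Assume $f\ne1/2$. Take $\alpha=1/12$ and $a=1/2$. Choose $b-a$ and $\eta$ so small that (12) holds and (6) is valid on $\Sigma$. Put

$$
\ell_k:=40(d_k+k^{-2}).
$$

Let $j_0$ be large; in particular, let $\sum_{k\ge j_0}\ell_k<b-a$. For $k\geq j_0$ we shall place intervals $Y_k=[y_k,y_k+\ell_k]\subset[a,b]$ with disjoint interiors. Write $y_k(\tau)=y_k+\tau\ell_k$. Note that $h_k/\ell_k\to0$.

Fix a smooth function $\beta$ supported in $[0.1,0.5]$, with $0\le\beta\le1$ and $\beta=1$ on $[0.2,0.4]$. Define

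$$
\beta_k(y):=\beta\Bigl(\frac{y-y_k}{\ell_k}\Bigr),\qquad\sigma_k:=h_k\beta_kq_{h_k}.
$$

By Lemma 4(i), $\|\sigma_k\|_{C^r}\le C_rk^{2r}2^{-k}$. Hence $\sum_{k\ge j_0}\sigma_k$ is smooth, and its maximum norm tends to zero as $j_0\to\infty$. Also $|\beta_k'|\le Ck^2$. For large $j_0$, therefore,

$$
|\sigma_k(z)|\le\tfrac12c_1|y-s|\rho\qquad\text{on }\overline\Omega\text{ whenever }\beta_k(s)=0. \tag{22}
$$

At each point at most one $\sigma_k$ is nonzero, and $\sigma_j\ge0$ at the nodes of level $j$. Consequently, for $s\in Y_j$,

$$
\sum_k\sigma_k\ge-\tfrac12c_1|y-s|\rho\qquad\text{at the nodes of level }j. \tag{23}
$$

On level $j$ we shall apply Proposition 1 to the rows in $[y_j(0.2),y_j(0.4)]$. Then $m_x\ge1/(2h_j)-1$ and $m_y\ge\ell_j/(5h_j)-1$, while $d_jN_j\le\ell_j/(40h_j^2)$. For large $j_0$ it follows that

$$
m_xm_y-1\ge d_jN_j,\qquad h_j\Bigl(m_y-2-\frac n{m_x}\Bigr)\ge\frac{\ell_j}{10}\ge j^{-2}\quad\text{for }n\le d_jN_j. \tag{24}
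$$

### 5.1. Cold start

**Theorem 2.** *Let $f<1/2$ and $\delta>0$, and let $d_j\ge0$ be summable. There are an admissible obstacle $\psi$, an index $j_0$, and $c>0$ such that, on every level $j\ge j_0$, Algorithm 1 with cold start satisfies*

$$
\nu_j\ge d_jN_j,\qquad\|u-u^n\|_{L^1(\Omega)}\ge cj^{-2}\quad\text{for }n\le d_jN_j. \tag{25}
$$

*Here $u$ is any solution of (1) on level $j$.*

*Proof.* Place the finer bands below the coarser ones by setting $y_k=a+\sum_{i>k}\ell_i$. Let $\sigma=\sum_{k\ge j_0}\sigma_k$. Fix $j\ge j_0$ and write $h=h_j$.

A row $s\le y_j(1)$ meets the support of $\sigma_k$ only if $k\ge j$. By Lemma 4(iv), $\sigma\le hq_h$ on such a row. Since $e_0>0$, estimate (6) gives $V_h-V\ge e_0h^2\rho$. All rows in $[a-2\eta,y_j(1)]$ are therefore open with $c_0=e_0$. By Lemma 6, every solution of (1) releases $B_{s+h}$ for each of these rows $s$.

On the rows in $[y_j(0.2),y_j(0.4)]$ we have $\sigma=hq_h$, and (23) implies (18). These rows are tight with $M=1$. Proposition 1 and (24) give (25). ∎

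The error in (25) is at least of order $|\log h|^{-2}$. Stopping at a tolerance that is a positive power of $h$ therefore does not avoid the lower bound.

### 5.2. Nested iteration

We now carry the active sets from each level to the next. This is the continuation strategy of [8, section 5.2], applied with uniform refinement.

**Algorithm 2.**

(0) Run Algorithm 1 with cold start on level $j=j_0$.

(1) Increase $j$ by one. Give each interior node the final contact and cohesion status of some interior node of level $j-1$ at distance at most $2h_{j-1}$, for instance a nearest one. Release a boundary node exactly when $\theta<0$ there.

(2) Run Algorithm 1 from these sets, and return to (1).

**Theorem 3.** *Let $f>1/2$ and $\delta>0$, and let $d_j\ge0$ be summable. For every sufficiently large $j_0$ there are an admissible obstacle $\psi$ and $c>0$ with the following property. On each level $j\ge j_0$ of Algorithm 2, the inner iteration stops at a solution $u$ of (1), and (25) holds for this $u$.*

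*Proof.* This time the finer bands lie above the coarser ones: $y_{j_0}=a$ and $y_{k+1}=y_k+\ell_k$. Let $\kappa$ be smooth and nonincreasing, equal to $1$ on $(-\infty,0.8]$ and to $0$ on $[0.9,\infty)$. Put

$$
\omega(y):=\frac32\sum_{k\ge j_0}h_k^2\,\kappa\Bigl(\frac{y-y_k}{\ell_k}\Bigr),\qquad\sigma:=\sum_{k\ge j_0}\sigma_k-|e_0|\,\omega\rho .
$$

As before, $\sigma$ is smooth and satisfies (16) for large $j_0$. Fix $j\ge j_0$ and write $h=h_j$. Since $\frac32\sum_{k\ge j}h_k^2=2h^2$,

$$
\omega\ge2h^2\ \text{ for }y\le y_j(0.8),\qquad\omega\le2h^2\ \text{ for }y\ge y_j,\qquad\omega\le\tfrac12h^2\ \text{ for }y\ge y_j(0.9).
$$

Since $e_0<0$, estimate (6) reads

$$
-\tfrac32|e_0|h^2\rho\le V_h-V\le-|e_0|h^2\rho .
$$

We record three consequences on level $j$.

(a) The rows in $[y_{j-1}(0.5),y_j(0.8)]$ are open with $c_0=|e_0|/2$, because $\sigma\le hq_h-2|e_0|h^2\rho$ on them. For $j=j_0$ this applies to all rows in $[a-2\eta,y_j(0.8)]$.

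(b) Every row $s\in Y_j$ satisfies (18), by (23) and $2|e_0|h^2\le c_1h/2$. Hence the rows in $[y_j(0.2),y_j(0.4)]$ are tight with $M=2|e_0|$.

(c) Let $\bar s$ be a row in $[y_j(0.9),y_j(1)]$. On this row $\theta\ge V-\frac12|e_0|h^2\rho\ge V_h$. Above it, $\theta\ge U(H_{\bar s})$ by (14) and (18). By Lemma 1(iii) and (17), $J^{n-1}\subset\{y<\bar s\}$ implies $J^n\subset\{y<\bar s\}$.

We prove by induction that the run on level $j$ stops with an empty contact set and a released set $J_j$ such that

$$
B_{s+h_j}\subset J_j\subset\{y<y_{j+1}\},\qquad\text{where $s$ is the highest row with }s\le y_j(0.8). \tag{26}
$$

For $j=j_0$ the run stops by (2). Lemma 6, (a), and (c) give (26). The solution is at least $U(H_s)$, which exceeds $\psi$ by (17). So the final contact set is empty.

Let $j>j_0$. Choose a row $s_0\in[y_{j-1}(0.6),y_{j-1}(0.7)]$ of level $j$, and put $B=B_{s_0}$. On $\partial\Omega$ we have $\theta<0$ for $y=0$ and $\theta\ge0$ for $y\ge a$. The induction hypothesis and the transfer rule therefore give

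$$
A^{-1}=\emptyset,\qquad B\subset J^{-1}\subset\{y<y_j(0.2)\}. \tag{27}
$$

Consider the monotone map $\Phi(J):=\{U(R(J))>\theta\}$. We claim that $B\subset\Phi(B)$. For nodes with $y\le a-2\eta$ this follows from (17). For the other nodes of $B$ it follows from (15) and (22), because $\omega\ge0$ and $\beta_k(s_0)=0$ for all $k$.

If $J\supset B$, then $U(R(J))\ge U(H_{s_0-h})>\psi$. By induction on $n$, we obtain $A^n=\emptyset$ and $J^n=\Phi^{n+1}(J^{-1})\supset B$.

The sets $\Phi^n(B)$ increase to a fixed point $J_j$ of $\Phi$. Lemma 6, applied to $U(R(J_j))$, and (a) give the first inclusion in (26). Together with (27), this implies $R(J^{-1})\subset R(J_j)$. Hence

$$
\Phi^{n+1}(B)\subset\Phi^{n+1}(J^{-1})\subset J_j\qquad(n\ge0),
$$

and the run stops at $J_j$. The second inclusion in (26) follows from (c). This completes the induction.

By (b), (26), and (27), Proposition 1 applies on every level. With (24) it gives (25). ∎

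### 5.3. Scope of the results

The bounds concern the update of the cohesion set. Lemma 1(iii) holds for every choice of $A^{n-1}$, so solving the convex contact problem exactly in each iteration would not remove them.

The examples are worst cases and say nothing about typical data. For the threshold $\theta_0$, every $u_s$ with $a\le s\le b$ solves (GCP), and our obstacles are small perturbations of this degenerate configuration. The front is parallel to the mesh and reaches the boundary, where $\psi+\delta=0$. The proofs also use the quadrature of [8]. We have not determined the worst case when $\psi+\delta<0$ on all of $\partial\Omega$, nor whether the summability of $(d_j)$ is necessary in Theorems 2 and 3.

## References

[1] F. Benevides and M. Przykucki, *Maximum percolation time in two-dimensional bootstrap percolation*, SIAM J. Discrete Math., 29 (2015), pp. 224–251.

[2] O. Bokanowski, S. Maroso, and H. Zidani, *Some convergence results for Howard's algorithm*, SIAM J. Numer. Anal., 47 (2009), pp. 3001–3026.

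[3] W. K. Burton, N. Cabrera, and F. C. Frank, *The growth of crystals and the equilibrium structure of their surfaces*, Philos. Trans. Roy. Soc. London Ser. A, 243 (1951), pp. 299–358.

[4] R. Chandrasekaran, *A special case of the complementary pivot problem*, Opsearch, 7 (1970), pp. 263–268.

[5] P. G. Ciarlet, *The Finite Element Method for Elliptic Problems*, North-Holland, Amsterdam, 1978.

[6] R. Courant, K. Friedrichs, and H. Lewy, *Über die partiellen Differenzengleichungen der mathematischen Physik*, Math. Ann., 100 (1928), pp. 32–74.

[7] M. Hintermüller, K. Ito, and K. Kunisch, *The primal-dual active set strategy as a semismooth Newton method*, SIAM J. Optim., 13 (2003), pp. 865–888.

[8] M. Hintermüller, V. A. Kovtunenko, and K. Kunisch, *Obstacle problems with cohesion: A hemivariational inequality approach and its efficient numerical solution*, SIAM J. Optim., 21 (2011), pp. 491–516.

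[9] R. H. W. Hoppe, *Multigrid algorithms for variational inequalities*, SIAM J. Numer. Anal., 24 (1987), pp. 1046–1065.

[10] R. Monneau and G. S. Weiss, *An unstable elliptic free boundary problem arising in solid combustion*, Duke Math. J., 136 (2007), pp. 321–341.

[11] I. P. A. Papadopoulos and M. Hintermüller, *Mesh-dependent iteration count growth in primal-dual active set strategies*, preprint, arXiv:2607.26622, 2026.
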